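# Differentially Private Recommendation from Implicit Feedback with Near-Optimal Global Excess Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit matrix factorization learns user and item profiles from a binary interaction matrix that is often sensitive and split across organizations. Ran et al. (2026) bound the excess loss of one profile under pure differential privacy (DP), with the opposite factor held fixed. We bound the excess of the entire nonconvex loss over its global minimum, releasing both factors under a single budget $\varepsilon$. Consider $n$ users, $m\le n$ items, latent dimension $d$ and regularization $\lambda\le1/2$. When unobserved entries have unit weight, we show that the minimax excess risk is, up to logarithmic factors,
$$\min\Big\{nm,\ \frac{n\min\{d,\lambda^{-2}\}}{\varepsilon(1+\varepsilon\lambda^2m)}\Big\}.$$
A polynomial-time protocol attains this rate for any fixed number of silos. It needs no trusted server, spectral gap or incoherence assumption. For every other fixed positive weight, and fixed $d,\lambda$, a centralized algorithm attains the optimal rate $\widetilde\Theta(\min\{nm,n/(\varepsilon^2m)\})$. For square matrices, the excess summed over all $n^2$ entries is therefore $\widetilde O(1/\varepsilon^2)$. The earlier per-profile bounds sum to $O(n/\varepsilon)$.

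## 1. Introduction

Recommender systems commonly learn from clicks and purchases through implicit matrix factorization (IMF). In cross-silo applications these records belong to several parties, whose messages must not expose any individual interaction.

Ran et al. (2026) approach this problem by perturbing the objectives of alternating least squares. Their Theorem 4 bounds the expected excess loss of one item profile, given the user profiles. Its strongest case gives unobserved entries the weight $\alpha=1$, and the bound is
$$4\sqrt2\,c_P\,d^{3/2}/(\sqrt\lambda\,\varepsilon),\tag{1}$$
where $c_P$ bounds the coordinates of the user profiles.

This leaves the quality of the trained model open. Every profile can be optimal given the others while the model is far from optimal. Moreover, the opposite factor is itself learned from the data, so the budget must cover the whole of training.

We obtain global guarantees in three steps. First, a damped power iteration gives a coarse private estimate of the interaction matrix. Second, two further queries refine it, so that the coarse spectral error enters the loss only through its fourth power. Third, for $\alpha<1$, the coarse estimate reduces the nonconvex problem to a search over a few statistics. Our contributions are the following.

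- For $\alpha=1$, we give a polynomial-time cross-silo protocol whose entire transcript is $\varepsilon$-DP, and we bound its global excess risk on every input (Theorems 1 and 2).
- For every $\alpha\in(0,1]$, we give a centralized algorithm with a global guarantee. It runs in expected polynomial time for fixed $\alpha,\lambda,d$ (Theorem 3).
- We prove lower bounds for all $\varepsilon$-DP algorithms (Theorem 4). For $\alpha=1$ they match in $n,m,d,\lambda,\varepsilon$ up to logarithms. For fixed $\alpha,\lambda,d$ they match up to a constant when $\log^2n\lesssim\varepsilon m\lesssim n/\log n$.

Section 2 formulates the problem and Section 3 examines direct approaches. Section 4 presents the algorithms and Section 5 their guarantees. Section 6 discusses earlier work, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Preliminaries and Problem Formulation

### 2.1. Implicit Matrix Factorization

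Let $Y\in\{0,1\}^{n\times m}$. The profiles $p_u,q_i\in\mathbb R^d$ are the rows of $P$ and $Q$. With $w_{ui}=\alpha+(1-\alpha)y_{ui}$, the loss is
$$L_\alpha(P,Q)=\sum_{u,i}w_{ui}\big[(p_u^\top q_i-y_{ui})^2+\lambda(|p_u|^2+|q_i|^2)\big].\tag{2}$$
As a function of one profile, this is the complementary loss of Ran et al. (2026, Eq. (10)) plus a constant. They write $\alpha_0$ for $\alpha$.

By symmetry we assume $n\ge m$. We take $n\ge2$ and $\alpha,\lambda,\varepsilon\in(0,1]$, and put
$$N=n+m,\qquad \ell=\ln N,\qquad \tau=\lambda\sqrt{nm},\qquad k=\min\{d,\lambda^{-2}\}.$$
The Euclidean, spectral, Frobenius and nuclear norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The eigenvalues of a symmetric matrix $B$ are $\mu_1(B)\ge\mu_2(B)\ge\cdots$. The letters $c,C$ denote positive absolute constants.

### 2.2. Differential Privacy

*Definition 1* (Dwork et al., 2006). An algorithm $\mathcal A$ is $\varepsilon$-DP if $\Pr[\mathcal A(Y)\in O]\le e^\varepsilon\Pr[\mathcal A(Y')\in O]$ for every event $O$ and all $Y,Y'$ that differ in one entry.

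We use adaptive composition, group privacy and the Laplace mechanism in their standard forms. We also use the following bound (Davidson & Szarek, 2001, Theorem II.13). If $G$ is an $a\times b$ standard Gaussian matrix with $a\le b$, then with probability at least $1-2N^{-8}$ its singular values lie in
$$\big[\sqrt b-\sqrt a-4\sqrt\ell,\ \ \sqrt b+\sqrt a+4\sqrt\ell\,\big].\tag{3}$$

### 2.3. Problem Formulation

The positions $(u,i)$ are publicly partitioned among $K$ parties. This includes partitions by users and by items. An honest-but-curious server coordinates the parties and publishes $(P,Q)$. We measure the *global excess risk*
$$\mathcal E_\alpha=L_\alpha(P,Q)-\min L_\alpha .$$
Let $\mathrm{gap}_i$ be the decrease in loss obtained by optimizing $q_i$ alone, and define $\mathrm{gap}_u$ likewise. This is the quantity bounded in (1). The loss separates over items when $P$ is fixed, and over users when $Q$ is fixed. Hence, at the released factors,
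$$\sum_i\mathrm{gap}_i\le\mathcal E_\alpha,\qquad\sum_u\mathrm{gap}_u\le\mathcal E_\alpha.\tag{4}$$

## 3. Strawman Solutions

**Sharper profile updates.** Strong convexity gives faster rates than (1) for a fixed opposite factor (Chaudhuri et al., 2011; Bassily et al., 2014). However, (4) has no converse. If $Y$ is all ones, the pair $(0,0)$ has zero gaps and global excess $(1-\lambda)^2nm$.

**Generic mechanisms.** One can run the exponential mechanism (McSherry & Talwar, 2007) on a net of all profiles. For $\alpha=1$, one can also release $\hat Y$ and minimize its loss. The excess is then at most $2\|\hat Y-Y\|$ times the nuclear distance between the two fitted matrices.

The table shows what the standard analyses give when $n=m\ge1/\varepsilon$ and $d,\lambda,K$ are fixed.

| Method | Quantity | Bound | DP | Time |
|---|---|---|---|---|
| Ran et al. (2026) | sum of gaps | $O(n/\varepsilon)$ | pure, per update | polynomial |
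| Exponential mechanism | $\mathcal E_1$ | $\widetilde O(n/\varepsilon)$ | pure | exponential |
| Fitting the release of Fan et al. (2026) | $\mathcal E_1$ | $\widetilde O(n^{3/2}/\sqrt\varepsilon)$ | approximate | polynomial |
| Theorem 2 | $\mathcal E_1$ and sum of gaps | $\widetilde O(1/\varepsilon^2)$ | pure | polynomial |

## 4. The Full-fledged Algorithms

### 4.1. Private Linear Queries

A *query with bound $\beta$* asks for $\sum y_{ui}a_{ui}$, where the vectors $a_{ui}$ are public and $|a_{ui}|\le\beta$. Given a budget $\varepsilon_0\le1$, each party sends its part of this sum plus
$$\frac{8\sqrt\ell\,\beta}{\varepsilon_0}\Big(g+\sum\xi_{ui}\frac{a_{ui}}{|a_{ui}|}\Big).\tag{5}$$
The sum in (5) runs over the party's positions with $a_{ui}\ne0$. The vector $g$ is standard Gaussian. Independently, each $\xi_{ui}$ is standard Laplace with probability $N^{-16}$ and is zero otherwise.

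*Lemma 1.* Each such message is $\varepsilon_0$-DP.

*Proof:* See App. A. ∎

Except with probability $N^{-14}$ per query, all the $\xi_{ui}$ vanish. The server then receives the true answer plus independent Gaussian coordinates of standard deviation $\sigma\beta$, where
$$\sigma=8\sqrt{K\ell}/\varepsilon_0 .$$
The utility proofs analyze this Gaussian run and add the exceptional probability.

We apply these queries to $A=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$. If public matrices $S,X$ have row norms at most $\rho,\rho'$, then $S^\top AX$ is a query with bound $2\rho\rho'$.

### 4.2. Damped Power Iteration

Let $\Delta\in[1,n]$ be a public parameter. We call $Y$ *$\Delta$-bounded* if each row and column has at most $\Delta$ ones. Every $Y$ is $n$-bounded. Set
$$s^2=256\,\sigma\sqrt{\ell N\Delta},\qquad r=\lfloor s^2/(64\sigma^2)\rfloor,\qquad t_0=\lceil\ell\rceil+7 .$$
Start from $X_0=0\in\mathbb R^{N\times r}$. For $t=0,\dots,t_0$, abort if a row of $X_t$ has norm above $2\sqrt\Delta/s$. Otherwise query $AX_t$ with bound $4\sqrt\Delta/s$, call the answer $Z_t$, and put
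$$X_{t+1}=Z_t(Z_t^\top Z_t+s^2I)^{-1/2}.$$
The *pilot estimate* is $A_0=Z_{t_0}X_{t_0}^\top$.

*Lemma 2.* Suppose that $Y$ is $\Delta$-bounded and $s^2\le N\Delta$. With probability $1-O(N^{-6})$, the iteration does not abort and $\|A_0-A\|\le22s$.

*Proof:* See App. A. ∎

### 4.3. Second-Order Correction and Weighted Compression

For a public symmetric matrix $\hat A$,
$$\hat AA+A\hat A-\hat A^2=A^2-(A-\hat A)^2.\tag{6}$$
Thus one linear query estimates $A^2$ with a bias quadratic in the pilot error. We then compress $A$ to the leading eigenspace of this estimate. The compression is weighted so that large eigenvalues receive little noise.

For a threshold $\theta$ and a symmetric $B$ with orthonormal eigenvectors $v_j$, define
$$\mathcal T(B)=\sum_{j\le d}(\mu_j(B)-\theta)_+v_jv_j^\top .$$

**Algorithm 1** (cross-silo IMF, $\alpha=1$). Set $\varepsilon_0=\varepsilon/(\lceil\ell\rceil+10)$, $\delta=5000s^2$ and $\theta=\max\{\tau,2\sqrt\delta\}$.

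1. If $\theta^2\ge N\Delta$, return $(0,0)$. Otherwise compute $A_0$, returning $(0,0)$ on an abort.
2. Among symmetric matrices with row norms at most $\sqrt\Delta$, find $\hat A$ minimizing $\|\hat A-A_0\|$ to additive accuracy $s$.
3. Query $\hat AA$ with bound $2\sqrt\Delta$. From the answer $R$, form $M_0=R+R^\top-\hat A^2$.
4. Among matrices $M\succeq0$ with diagonal at most $\Delta$, find one minimizing $\|M-M_0\|$ to additive accuracy $s^2$.
5. Let $V$ hold the orthonormal eigenvectors of $M$ with eigenvalue at least $\theta^2/4$. Write $MV=VD^2$ with $D$ positive diagonal.
6. Query $DV^\top AVD$ with bound $2\Delta$. Symmetrize the answer and multiply it by $D^{-1}$ on both sides to obtain $\hat B$.
7. Factor $V\mathcal T(\hat B)V^\top=WW^\top$ with $W\in\mathbb R^{N\times d}$. Let $W_1$ be the first $n$ rows of $W$ and $W_2$ the rest. Set $P=\sqrt2(n/m)^{1/4}W_1$ and $Q=\sqrt2(m/n)^{1/4}W_2$.
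8. Return $(0,0)$ if $\|PQ^\top\|_F>2\sqrt{nm}$ or $\lambda(m\|P\|_F^2+n\|Q\|_F^2)>nm$. Otherwise return $(P,Q)$.

### 4.4. General Weights

For $\alpha<1$, spectral thresholding no longer gives the minimizer. We instead guess a few statistics of a global minimizer. With an accurate guess, corrected alternating updates contract towards it.

Put $\kappa=4d/(\alpha\lambda)$, and let $\mathcal B$ be the ball of radius $\lambda^{-1/2}$. Define $\Psi(q)=(q,\ qq^\top+\lambda I)\in\mathbb R^{d+d^2}$, and let $\Psi(Q)$ have rows $\Psi(q_i)$. For $F=(F^1,F^2)$ and $\psi=(\psi^1,\psi^2)$ in this space, define
$$\mathrm{BR}(F,\psi)=\mathrm{proj}_{\mathcal B}(\Gamma^{-1}F^1),$$
where $\Gamma$ is the Frobenius projection of $(1-\alpha)F^2+\alpha\psi^2$ onto the symmetric matrices $\succeq\alpha\lambda I$. Finally, set
$$r_0=\lceil36\kappa^6\rceil,\qquad D_0=\lceil2(r_0+1)\kappa^2\rceil,\qquad \pi_0=(2\kappa ND_0)^{-D_0},\qquad \gamma=\pi_0/N^2 .$$

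**Algorithm 2** (centralized IMF, $0<\alpha\le1$).

1. Compute $A_0$ with $K=1$, $\Delta=n$ and $\varepsilon_0=\varepsilon/(4(t_0+1))$, returning $(0,0)$ on an abort. Truncate the SVD of its upper right block to at most $r_0$ terms, obtaining $\tilde Y=U\Sigma V^\top$.
2. Run independent trials, stopping after each with probability $\gamma$. A trial has three parts.
   - **Guess.** Draw all coordinates of $z,z',\psi,\psi'$ independently and uniformly from $[-\kappa,\kappa]$. Here $z,z'$ have the shape of $V^\top\Psi(Q)$, and $\psi,\psi'\in\mathbb R^{d+d^2}$.
   - **Update.** Start from $Q=0$. For $j=\lceil\ell\rceil+2,\dots,1$, update $P$ and $Q$ alternately, beginning with $P$. A user update sets $p_u=\mathrm{BR}(F_u,\psi)$, where $F_u$ is row $u$ of
     $$F=\tfrac1m\big[(Y-\tilde Y)\Psi(Q)+\Xi_j\big]+\tfrac1{\sqrt m}U\Sigma z .$$
     The entries of $\Xi_j$ are independent $\mathrm{Lap}(2^{j+3}\kappa^2/\varepsilon)$. An item update is the transposed step, with $n,z',\psi'$ in place of $m,z,\psi$.
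   - **Score.** Give the final pair the score $L_\alpha(P,Q)+\mathrm{Lap}(8\kappa^2/\varepsilon)$.
3. Release only the pair with the lowest score.

## 5. Theoretical Analysis

### 5.1. Privacy Analysis

*Theorem 1.* On all binary inputs, the entire transcript of Algorithm 1 is $\varepsilon$-DP, and so is the output of Algorithm 2.

*Proof:* See App. B. ∎

### 5.2. Utility Analysis

Define
$$\mathcal R=\min\Big\{nm,\ \frac{kn}{\varepsilon(1+\varepsilon\lambda^2m)}\Big\}.$$

*Theorem 2.* For every $\Delta$-bounded $Y$, with probability $1-O(N^{-6})$, Algorithm 1 satisfies
$$\mathcal E_1\le Ck\min\Big\{\frac{\ell^2\sqrt{Kn\Delta}}{\varepsilon},\ \frac{\ell^4K\Delta}{\varepsilon^2\lambda^2m}\Big\}.$$
With $\Delta=n$, it satisfies $\mathbb E\,\mathcal E_1\le CK\ell^4\,\mathcal R$ for every $Y$.

*Proof:* See App. C. ∎

By (4), the same bounds hold for the summed gaps. With the public bound $c_P=\lambda^{-1/2}$ of Ran et al. (2026, App. L), the bounds (1) sum over all profiles to order $nd^{3/2}/(\lambda\varepsilon)$. The rate $\mathcal R$ is smaller by a factor of at least $\sqrt d\,(1+\varepsilon\lambda^2m)/\lambda$.

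*Theorem 3.* Let $\alpha\in(0,1]$ and $\varepsilon m\ge C\kappa^6\ell^2$. For every $Y$, Algorithm 2 satisfies
$$\mathbb E\,\mathcal E_\alpha\le C\kappa^{11}\Big(\frac n{\varepsilon^2m}+\frac\ell\varepsilon\Big).$$

*Proof:* See App. D. ∎

Let $\mathfrak M_\alpha$ be the infimum of $\max_Y\mathbb E\,\mathcal E_\alpha$ over all $\varepsilon$-DP algorithms, including centralized and inefficient ones.

*Theorem 4.* Let $\lambda\le1/2$.

- (a) For every $\alpha\in(0,1]$, $\ \mathfrak M_\alpha\ge c\,\alpha^2\min\{nm,\ n/(\varepsilon^2m)\}$.
- (b) $\mathfrak M_1\ge c\,\mathcal R$.

*Proof:* See App. E. ∎

Some restriction on $\lambda$ is necessary, since $(0,0)$ minimizes $L_1$ for every $Y$ when $\lambda=1$.

*Corollary 1.* Let $\lambda\le1/2$. Then $c\mathcal R\le\mathfrak M_1\le C\ell^4\mathcal R$. For fixed $\alpha,\lambda,d$, the value $\mathfrak M_\alpha$ is within a factor $O(\ell^4)$ of $\min\{nm,n/(\varepsilon^2m)\}$, and
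$$\mathfrak M_\alpha=\Theta\Big(\frac n{\varepsilon^2m}\Big)\qquad\text{when}\qquad C\kappa^6\ell^2\le\varepsilon m\le n/\ell .$$

*Proof:* Combine Theorems 2–4 with the output $(0,0)$, whose excess is at most $nm$. If the hypothesis of Theorem 3 fails, then $nm\le C^2\kappa^{12}\ell^4\,n/(\varepsilon^2m)$. ∎

### 5.3. Time Complexity Analysis

We assume real arithmetic with exact sampling and spectral decompositions. Algorithm 1 makes at most $\lceil\ell\rceil+10$ queries, and $r\le N^2$ whenever it makes any. Steps 2 and 4 are semidefinite programs solved to additive accuracy. Its running time is therefore polynomial in $N$ and $d$.

Algorithm 2 makes $1/\gamma$ trials on average, so its expected running time is $(\kappa N)^{O(\kappa^8)}$.

## 6. Related Work

The closest work is Ran et al. (2026), whose loss and privacy unit we adopt. Jain et al. (2018) and Chien et al. (2021) analyze matrix completion under user-level joint DP, where user profiles are not published.

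Private power iterations were developed by Hardt & Roth (2013), Hardt & Price (2014) and Balcan et al. (2016). Recent coherence-based bounds for private PCA appear in d'Orsi & Novikov (2025) and Le et al. (2026), and they depend on the separation of the spectrum. Our iteration follows this line in calibrating noise to the rows of the iterate.

Fan et al. (2026) release a noisy square of an adjacency matrix and then compress to its leading eigenspace. They obtain spectral error $\widetilde O((N\Delta)^{1/4}/\sqrt\varepsilon)$ under approximate DP. Algorithm 1 borrows this architecture. It implements it under pure DP, weights the compression, and analyzes the factorization loss. Identity (6) is the usual one-step correction for a quadratic functional. The link between factor penalties and the nuclear norm is from Srebro et al. (2004).

Chen et al. (2026) give efficient pure DP algorithms for several structured problems, with privacy cost scaling with the intrinsic dimension. Here that dimension is of order $dn$, and our rate falls below $dn/\varepsilon$ once $\varepsilon\lambda^2m$ is large.

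Pure DP is known to approach Gaussian accuracy for linear queries over a finite universe (Nikolov et al., 2013). Related constructions are the Laplace input smoothing of Zou (2026) and the quasi-Gaussian mechanism of Zare Moayedi et al. (2026). Lemma 1 is a convenient form of this phenomenon, for which we claim no priority.

Searching over low-dimensional statistics of a dense instance goes back to Frieze & Kannan (1999). The stopping rule of Algorithm 2 is due to Liu & Talwar (2019). Our lower bounds follow the private Assouad method (Acharya et al., 2021), applied conditionally on the released factors.

## 7. Conclusion

We determined the global excess risk of purely private IMF up to logarithmic factors. The result covers all problem sizes and all $\lambda\le1/2$ when $\alpha=1$, and fixed model parameters when $\alpha<1$.

We have not shown that the factor $K\ell^4$ in Theorem 2 is necessary. Algorithm 2 needs a trusted curator, and its dependence on $\kappa$ is impractical. The guarantees protect single interactions rather than whole user histories, and we report no experiments.

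## A. Proofs of the Technical Lemmas

*Proof of Lemma 1.* Put $p=N^{-16}$ and $T=8\sqrt\ell\ge8$. Let $\phi$ be the standard normal density, and let $\chi$ be its convolution with the standard Laplace density. Then $|\chi'|\le\chi$, and Jensen's inequality gives $\chi(x)\ge e^{-|x|}/6$.

The density $f=(1-p)\phi+p\chi$ satisfies $|f'|\le(1-p)|x|\phi+p\chi$. For $|x|\le T$, this is at most $Tf$. For $|x|>T$,
$$|x|\phi(x)\le\tfrac16e^{-|x|}e^{-x^2/4}\le p\chi(x),$$
so $|f'|\le2f$. Thus $\ln f$ is $T$-Lipschitz.

Suppose that $y_{ui}$ changes, with $a_{ui}\ne0$, and condition on all the other $\xi$. The component of the message orthogonal to $a_{ui}$ is unaffected, and is independent of the parallel component. In units of $T\beta/\varepsilon_0$, the parallel component has density $f$ up to translation, and it moves by at most $\varepsilon_0/T$. The likelihood ratio is therefore at most $e^{\varepsilon_0}$. Averaging removes the conditioning. ∎

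*Proof of Lemma 2.* Write $Z_t=AX_t+\nu G_t$, with $G_t$ standard Gaussian and $\nu=4\sigma\sqrt\Delta/s$. Let $U$ hold the $h$ orthonormal eigenvectors of $A$ whose eigenvalues exceed $s$ in absolute value, and write $AU=U\Lambda$. Since $\|A\|_F^2\le N\Delta$, we have $h\le N\Delta/s^2$. The definitions give
$$r\ge\frac{s^2}{128\sigma^2}=\frac{512\,\ell N\Delta}{s^2}\ge512\max\{h,\ell\},\qquad\frac\Delta8\le\nu^2r\le\frac\Delta4 .$$
We apply (3) conditionally on the past, $O(N\ell)$ times in all. The total failure probability is $O(N^{-6})$.

**No abort.** Always $\|X_t\|\le1$. By (3), each row of $\nu G_t$ has norm at most $2\nu\sqrt r\le\sqrt\Delta$. The rows of $Z_t$ thus have norm at most $2\sqrt\Delta$, and those of $X_{t+1}$ at most $2\sqrt\Delta/s$. Also
$$\|\nu G_t\|\le\nu(\sqrt N+2\sqrt r)\le s .$$
If $h=0$, then $\|A\|\le s$ and $\|A_0-A\|\le2s$. Assume from now on that $h\ge1$.

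**The noise does not cancel the signal.** Put $B_t=\Lambda U^\top X_t$ and $R_t=U^\top Z_t=B_t+\nu U^\top G_t$. The kernel of $B_t$ contains a subspace of dimension $r-h$ determined by the past. On that subspace, $R_t$ is $\nu$ times a standard Gaussian matrix. Hence (3) gives
$$R_tR_t^\top\succeq\tfrac14\nu^2r\,I,\qquad\|\nu U^\top G_t\|\le2\nu\sqrt r .$$
It follows that $|B_t^\top x|\le5|R_t^\top x|$ for every $x$. With $S_t=U^\top X_tX_t^\top U$, we obtain
$$R_tR_t^\top\succeq\tfrac{\Delta}{32}I,\qquad R_tR_t^\top\succeq\tfrac1{25}\Lambda S_t\Lambda.\tag{7}$$

**A recursion for the inverse.** Since $\|(I-UU^\top)Z_t\|\le2s$, we have $Z_t^\top Z_t+s^2I\preceq R_t^\top R_t+5s^2I$. Therefore
$$S_{t+1}\succeq R_t(R_t^\top R_t+5s^2I)^{-1}R_t^\top=\big(I+5s^2(R_tR_t^\top)^{-1}\big)^{-1}.$$
By (7), $S_1^{-1}\preceq161N\,I$, and for $t\ge1$,
$$S_{t+1}^{-1}\preceq I+125s^2\Lambda^{-1}S_t^{-1}\Lambda^{-1}.$$
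Put $x_j=125s^2/\Lambda_{jj}^2$. By induction, $S_{t_0}^{-1}\preceq\mathrm{diag}(\omega_j)$, where
$$\omega_j=1+x_j+\dots+x_j^{t_0-2}+161N\,x_j^{t_0-1}.$$
If $x_j\le1/3$, the choice of $t_0$ gives $\omega_j\le1+3x_j$. Hence $1-1/\omega_j\le3x_j$ in all cases, and so $\Lambda(I-S_{t_0})\Lambda\preceq375s^2I$.

Write $X=X_{t_0}$. Since $0\preceq I-XX^\top\preceq I$, we get
$$\|(I-XX^\top)A\|\le\sqrt{375}\,s+s\le21s .$$
Finally, $A_0=AXX^\top+\nu G_{t_0}X^\top$, which proves the lemma. ∎

## B. Proof of Theorem 1

Algorithm 1 makes at most $t_0+3=\lceil\ell\rceil+10$ queries. Their bounds hold on every input. This follows from the abort rule, the constraint in Step 2, and $VD^2V^\top\preceq M$, respectively. Each entry belongs to one party, so Lemma 1 and composition give the first claim.

In Algorithm 2, the pilot costs $\varepsilon/4$. Fix its outcome. On $\mathcal B$ we have $|\Psi|\le\kappa$, and $d+d^2\le\kappa^2$. Thus $Y\Psi(Q)$ and $Y^\top\Psi(P)$ have $\ell_1$-sensitivity at most $\kappa^2$, and the updates cost at most $\sum_{j\ge1}2^{-j-3}\varepsilon=\varepsilon/8$. Each summand of (2) lies in $[0,\kappa^2]$ on $\mathcal B\times\mathcal B$, so the score costs $\varepsilon/8$. A trial is therefore $\varepsilon/4$-DP.

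We recall the argument of Liu & Talwar (2019). Ties have probability zero. Let $\rho(x)$ be the probability that a trial scores below the scored outcome $x$. Relative to the law of one trial, the winner has density
$$\sum_{j\ge1}\gamma(1-\gamma)^{j-1}j(1-\rho(x))^{j-1}=\frac{\gamma}{(\gamma+(1-\gamma)\rho(x))^2}.$$
Between neighboring inputs, the trial law and $\rho(x)$ each change by a factor of at most $e^{\varepsilon/4}$. The winner is thus $3\varepsilon/4$-DP, and the total cost is $\varepsilon$. ∎

## C. Proof of Theorem 2

**Reduction to a symmetric problem.** For symmetric $B$, define
$$f_t(Z;B)=\|Z\|_F^2-2\langle B-tI,Z\rangle,\qquad\Phi_t(B)=\sum_{j\le d}(\mu_j(B)-t)_+^2 .$$
Over positive semidefinite $Z$ of rank at most $d$, the function $f_\theta(\cdot\,;B)$ is minimized by $\mathcal T(B)$, with value $-\Phi_\theta(B)$.

The positive eigenvalues of $A$ are the nonzero singular values of $Y$. Their squares sum to at most $nm$, so
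$$\mathcal J=\{j\le d:\mu_j(A)>\tau\}\quad\text{has at most }k\text{ elements.}$$
For any pair $(P,Q)$, the regularizer of $L_1$ is $\lambda(m\|P\|_F^2+n\|Q\|_F^2)\ge2\tau\|PQ^\top\|_*$. Von Neumann's trace inequality then gives $\min L_1\ge\|Y\|_F^2-\Phi_\tau(A)$.

For the pair in Step 7, put $Z=WW^\top$. Its regularizer equals $2\tau\operatorname{tr}Z$, and $\langle Y,PQ^\top\rangle=\langle A,Z\rangle$. Moreover,
$$\|PQ^\top\|_F^2=4\langle W_1^\top W_1,W_2^\top W_2\rangle\le\|W^\top W\|_F^2=\|Z\|_F^2 .$$
Step 8 cannot increase the loss, because it discards only pairs with loss above $nm\ge L_1(0,0)$. Hence
$$\mathcal E_1\le f_\tau(Z;A)+\Phi_\tau(A).\tag{8}$$

We will show that $\mathcal E_1\le74k\delta^2/\theta^2$. Note that $\delta\le\theta^2/4$, with equality if $\theta>\tau$.

If $\theta^2\ge N\Delta$, the zero output has excess at most $\Phi_\tau(A)$. This is $0$ when $\theta=\tau$, and at most $k\theta^2=16k\delta^2/\theta^2$ otherwise. Assume from now on that $\theta^2<N\Delta$, so that Lemma 2 applies.

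**Accuracy of the queries.** The following bounds hold with probability $1-O(N^{-6})$.

The matrix $A$ is feasible in Step 2, so $\|\hat A-A\|\le45s$. By (3), the noise in $M_0$ has norm at most $24\sigma\sqrt{N\Delta}\le s^2$. Identity (6) gives $\|M_0-A^2\|\le2026s^2$. Since $A^2$ is feasible in Step 4,
$$\|M-A^2\|\le\delta.\tag{9}$$
Put $B=V^\top AV$, so that $\hat B=B+D^{-1}\Xi D^{-1}$, where $\Xi$ is the symmetrized noise of Step 6. The matrix $V$ has at most $4N\Delta/\theta^2$ columns. By (3) and $\Delta\le s^2\le\delta$,
$$\|\Xi\|\le\frac{16\sigma\Delta\sqrt{\ell N\Delta}}\theta\le\frac{\delta^2}\theta,\qquad\|\hat B-B\|\le\frac{4\delta^2}{\theta^3}\le\frac\theta4.\tag{10}$$

**Compression error.** We claim that, if $\mu=\mu_j(A)\ge\theta$, then
$$\mu_j(B)\ge\mu-5\delta^2/\mu^3.\tag{11}$$
Let $U$ hold the top $j$ orthonormal eigenvectors of $A$, with $AU=U\Lambda$, and put $\Pi=I-VV^\top$. The projection $\Pi$ commutes with $M$, and $\|\Pi M\|\le\theta^2/4$. By (9),
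$$\|\Pi U\Lambda^2\|=\|\Pi A^2U\|\le\tfrac{\theta^2}4\|\Pi U\|+\delta\le\tfrac14\|\Pi U\Lambda^2\|+\delta .$$
Thus $\|\Pi U\Lambda^2\|\le4\delta/3$.

Take a unit vector $v$ in the range of $U$, and put $e=\Pi v$. Using $(x-\mu)/x^2\le1/(4\mu)$ for $x\ge\mu$, we obtain
$$|e|\le\frac{4\delta}{3\mu^2}\le\frac13,\qquad|\Pi(A-\mu I)v|\le\frac\delta{3\mu},\qquad|Ae|^2\le\Big(\frac{\theta^2}4+\delta\Big)|e|^2\le\mu^2|e|^2 .$$
Since $v^\top(A-\mu I)v\ge0$,
$$(v-e)^\top(A-\mu I)(v-e)\ge-\frac{2\delta|e|}{3\mu}-2\mu|e|^2\ge-\frac{40\delta^2}{9\mu^3}.$$
Also $|v-e|^2\ge8/9$, so $VV^\top$ maps the range of $U$ onto a $j$-dimensional subspace of the range of $V$. The Courant–Fischer theorem gives (11). Consequently,
$$\Phi_\theta(A)-\Phi_\theta(B)\le10k\delta^2/\theta^2.\tag{12}$$

**Noise in the compression.** By (9), $\|D^{-1}V^\top A\|^2\le1+4\delta/\theta^2\le2$. Together with (10), this gives $\|D^{-1}B\|\le2$ and $\|D^{-1}\hat B\|\le2$. A unit eigenvector $v$ of either matrix with eigenvalue $\mu>\theta$ therefore satisfies
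$$(\mu-\theta)|D^{-1}v|^2\le4(\mu-\theta)/\mu^2\le1/\theta .$$
At most $4\lambda^{-2}$ eigenvalues of $A$ exceed $\theta/2$. By interlacing and (10), both $\mathcal T(B)$ and $\mathcal T(\hat B)$ have rank at most $4k$. Each thus has $\operatorname{tr}(D^{-1}\mathcal T(\cdot)D^{-1})\le4k/\theta$. The optimality of $\mathcal T(\hat B)$ for $\hat B$ now gives
$$\begin{aligned}f_\theta(Z;A)=f_\theta(\mathcal T(\hat B);B)&\le-\Phi_\theta(B)+2\langle\hat B-B,\ \mathcal T(\hat B)-\mathcal T(B)\rangle\\&\le-\Phi_\theta(B)+16k\delta^2/\theta^2 .\end{aligned}$$
Combining this with (12),
$$f_\theta(Z;A)+\Phi_\theta(A)\le26k\delta^2/\theta^2.\tag{13}$$

**From $\theta$ to $\tau$.** Put $a_j=(\mu_j(A)-\theta)_+$. Inequalities (10) and (11) give $\operatorname{tr}Z\ge\sum_{j\in\mathcal J}(a_j-\theta)$. Furthermore,
$$f_\tau(Z;A)=f_\theta(Z;A)-2(\theta-\tau)\operatorname{tr}Z,\qquad\Phi_\tau(A)\le\sum_{j\in\mathcal J}(a_j+\theta-\tau)^2 .$$
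The right side of (8) therefore exceeds the left side of (13) by at most $3k\theta(\theta-\tau)$. This is zero if $\theta=\tau$, and at most $48k\delta^2/\theta^2$ otherwise. Hence $\mathcal E_1\le74k\delta^2/\theta^2$.

Since $\delta=\Theta(\ell^2\sqrt{Kn\Delta}/\varepsilon)$, the first assertion follows. Step 8 ensures that $L_1\le10nm$ on every run, and $\mathcal R\ge1/2$. The bound in expectation follows. ∎

## D. Proof of Theorem 3

The loss is coercive, so it has a global minimizer $(P^*,Q^*)$. Comparing each profile with zero shows that all its rows lie in $\mathcal B$, as in Ran et al. (2026, Lemma 1). On $\mathcal B$, the map $\Psi$ is $\kappa$-Lipschitz and bounded by $\kappa$.

**The pilot.** Put $\eta=1/(3\kappa^3)$. Since $s^2=O(\ell^2n/\varepsilon)$, the hypothesis gives $88s\le\eta\sqrt{nm}$. In particular, $s^2\le N\Delta$. By Lemma 2 and Weyl's inequality, with probability $1-O(N^{-6})$,
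$$\|Y-\tilde Y\|\le44s+\sqrt{nm/r_0}\le\eta\sqrt{nm},\qquad\|\Sigma\|\le2\sqrt{nm}.$$
Condition on such a pilot.

**Accurate guesses.** Define $z^*=V^\top\Psi(Q^*)/\sqrt m$ and $\psi^*=\frac1m\sum_i\Psi(q_i^*)$. Define the targets for $z',\psi'$ in the same way from $U$ and $P^*$. Together these have at most $D_0$ coordinates, all in $[-\kappa,\kappa]$. With probability at least $\pi_0$, every coordinate is guessed to within $1/(ND_0)$. Each of the four guesses then has Euclidean error at most $1/N$. Condition on such guesses.

**Contraction.** Put $F^*=Y\Psi(Q^*)/m$. The normal equation for user $u$ is $\Gamma_u^*p_u^*=(F_u^*)^1$, where
$$\Gamma_u^*=(1-\alpha)(F_u^*)^2+\alpha(\psi^*)^2\succeq\alpha\lambda I$$
and the superscripts denote components. For the matrix $\Gamma$ used in $\mathrm{BR}(F_u,\psi)$,
$$\Gamma^{-1}F_u^1-p_u^*=\Gamma^{-1}\big[F_u^1-(F_u^*)^1+(\Gamma_u^*-\Gamma)p_u^*\big].$$
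Both projections in $\mathrm{BR}$ are nonexpansive, so
$$|\mathrm{BR}(F_u,\psi)-p_u^*|\le\kappa^2\big(|F_u-F_u^*|+|\psi-\psi^*|\big).\tag{14}$$
Also,
$$F-F^*=\tfrac1m(Y-\tilde Y)\big(\Psi(Q)-\Psi(Q^*)\big)+\tfrac1{\sqrt m}U\Sigma(z-z^*)+\tfrac1m\Xi_j,\tag{15}$$
and $\mathbb E\|\Xi_j\|_F\le12\cdot2^j\kappa^3\sqrt n/\varepsilon$.

Let $e_j$ be the error of the factor computed in update $j$, namely $\|P-P^*\|_F/\sqrt n$ or $\|Q-Q^*\|_F/\sqrt m$. Equations (14) and (15) give
$$\mathbb Ee_j\le\kappa^2\Big(\eta\kappa\,\mathbb Ee_{j+1}+\frac3N+\frac{12\cdot2^j\kappa^3}{\varepsilon m}\Big)\le\frac13\mathbb Ee_{j+1}+\frac{15\cdot2^j\kappa^5}{\varepsilon m}.$$
Item updates satisfy the same inequality because $n\ge m$. The initial error is at most $\kappa$. Summing the geometric series gives $\mathbb E(e_1+e_2)\le C\kappa^5/(\varepsilon m)$.

The gradient of $L_\alpha$ vanishes at $(P^*,Q^*)$. On $\mathcal B\times\mathcal B$, each summand of (2) has Hessian at most $(10/\lambda)I$. The final pair of the trial therefore has excess at most $(5/\lambda)\,nm\,(e_1^2+e_2^2)$.

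Apply Markov's inequality and remove the conditioning on the guesses. With probability at least $\pi_0/2$, a trial has excess at most $C\kappa^{11}n/(\varepsilon^2m)$. Call such a trial good.

**Selection.** The probability of stopping without a good trial is at most
$$\sum_{j\ge1}\gamma(1-\pi_0/2)^j\le2\gamma/\pi_0=2N^{-2}.$$
The winner's loss exceeds the best trial's loss by at most twice the largest absolute score noise. The number of trials is independent of these noises and has mean $1/\gamma$. The expectation of that largest noise is thus at most
$$(8\kappa^2/\varepsilon)\big(1+\ln(1/\gamma)\big)=O(\kappa^{11}\ell/\varepsilon).$$
Every output has loss at most $\kappa^2nm$, so the failure events contribute $O(\kappa^2)$. ∎

## E. Proof of Theorem 4

Fix an $\varepsilon$-DP algorithm with output $(P,Q)$, and define
$$\Gamma=Q^\top Q+\lambda mI,\qquad H=Q\Gamma^{-1}Q^\top .$$
Then $0\preceq H\preceq I$, and
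$$\min_p\ \big(|Qp-y|^2+\lambda m|p|^2\big)=y^\top(I-H)y.\tag{16}$$
In both parts, $Y$ is generated from independent bits, each of which controls $b\le1/\varepsilon$ entries. By group privacy, conditioning on the output and on all other bits changes the odds of a bit by a factor of at most $e$. Expectations include the randomness of $Y$.

### Part (a)

Let $b=\min\{m,\lfloor1/\varepsilon\rfloor\}$ and $n'=m\lfloor n/m\rfloor\ge n/2$. Give each of the first $n'$ users a cyclic interval $T_u$ of $b$ items, using every starting point equally often. Set $y_u=\mathbf1-\xi_u\mathbf1_{T_u}$, where $\xi_u$ is a bit with mean $1/16$. All other rows equal $\mathbf1$.

**A large value of $\mathbf1^\top H\mathbf1$ is costly.** Put $\Gamma_T=\sum_{i\in T}(q_iq_i^\top+\lambda I)$. If $\xi_u=0$, the loss in $p_u$ has quadratic coefficient $\Gamma$ and minimizer $p^0=\Gamma^{-1}Q^\top\mathbf1$. If $\xi_u=1$, it has coefficient $\Gamma'=\Gamma-(1-\alpha)\Gamma_{T_u}$, with $0\prec\Gamma'\preceq\Gamma$, and its minimizer $p^1$ satisfies
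$$\Gamma'(p^0-p^1)=Q^\top\mathbf1_{T_u}-(1-\alpha)\Gamma_{T_u}p^0=:v_u .$$
The two possible values of $\mathrm{gap}_u$ therefore sum to at least
$$\tfrac12(p^0-p^1)^\top\Gamma'(p^0-p^1)\ge\tfrac12v_u^\top\Gamma^{-1}v_u .$$
Each value of $\xi_u$ has conditional probability at least $1/(1+15e)>1/42$. The average of $v_u$ over the $n'$ users is $(\alpha b/m)Q^\top\mathbf1$. By (4) and convexity,
$$\mathbb E\,\mathcal E_\alpha\ge\frac{n'\alpha^2b^2}{84m^2}\,\mathbb E[\mathbf1^\top H\mathbf1].\tag{17}$$

**A small value is also costly.** Apply (16) to the rows equal to $\mathbf1$. This gives
$$L_\alpha(P,Q)\ge n(m-\mathbf1^\top H\mathbf1)-m\textstyle\sum_u\xi_u .$$
For comparison, set all profiles equal to one vector of squared norm $1-\lambda$. Each observed entry then costs $2\lambda-\lambda^2\le3/4$, and each other entry costs at most $1$. Hence $\min L_\alpha\le\frac34nm+m\sum_u\xi_u$, and
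$$\mathbb E\,\mathcal E_\alpha\ge nm/8-n\,\mathbb E[\mathbf1^\top H\mathbf1].\tag{18}$$
Use (17) if $\mathbb E[\mathbf1^\top H\mathbf1]\ge m/16$, and (18) otherwise. In either case $\mathbb E\,\mathcal E_\alpha\ge c\,\alpha^2nb^2/m$, which proves (a).

### Part (b)

If $\lambda>2^{-10}$ or $\varepsilon m\le2^{10}$, the claim follows from (a). Otherwise put $b=\lfloor1/\varepsilon\rfloor$. Let $g$ be the least multiple of $b$ with $g\ge\max\{128b,\,2^{16}\lambda^2m\}$. Then $g\le m/4$. Let $h$ be the largest power of two not exceeding $\min\{d,m/g\}$.

Choose disjoint groups $G_1,\dots,G_h$ of $g$ items, and put $a_j=\mathbf1_{G_j}/\sqrt g$. Split each group into blocks of size $b$. The matrix has two kinds of rows, and any remaining rows are zero.

- **Anchors.** For each row $w$ of a Hadamard matrix of order $h$ and each sign, include $\lfloor n/(4h)\rfloor$ copies of $\sum_j\frac{1\pm w_j}2\mathbf1_{G_j}$. There are at most $n/2$ anchors. By orthogonality,
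$$\sum_{\text{anchors}}y_uy_u^\top\succeq\frac{ng}{16}\sum_ja_ja_j^\top.\tag{19}$$
- **Probes.** Take $n'\in[n/4,n/2]$ users, with $n'$ divisible by $g/b$. Assign each a block $T_{uj}$ in every group, using the blocks of a group equally often. Set $y_u=\sum_j\xi_{uj}\mathbf1_{T_{uj}}$, with fair bits $\xi_{uj}$.

Put $S=\sum_ja_j^\top Ha_j$.

**A large value of $S$ is costly.** Since $\|Q\Gamma^{-1/2}\|\le1$, each probe satisfies
$$\mathrm{gap}_u=|\Gamma^{-1/2}(Q^\top y_u-\Gamma p_u)|^2\ge|Hy_u-Qp_u|^2\ge\sum_j\big(a_j^\top(Hy_u-Qp_u)\big)^2 .$$
The expression in the $j$th square is affine in $\xi_{uj}$, with slope $a_j^\top H\mathbf1_{T_{uj}}$. The conditional variance of this bit is at least $e/(1+e)^2>1/6$. The $n'h$ slopes sum to $n'bS/\sqrt g$. By (4) and the Cauchy–Schwarz inequality,
$$\mathbb E\,\mathcal E_1\ge\frac16\sum_{u,j}\mathbb E\big[(a_j^\top H\mathbf1_{T_{uj}})^2\big]\ge\frac{n'b^2}{6gh}\,\mathbb E[S^2].\tag{20}$$

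**A small value is also costly.** Let $Y_0$ keep only the anchor rows of $Y$. It has rank at most $h\le d$, and $\|Y_0\|_*\le h\sqrt{ng}$. A suitably scaled SVD factorization of $Y_0$ has regularizer $2\tau\|Y_0\|_*$. Therefore
$$\min L_1\le nhb+2\tau h\sqrt{ng}\le nhg/64 .$$
By (16) and (19), $L_1(P,Q)\ge\frac{ng}{16}(h-S)$. Thus
$$\mathcal E_1\ge\frac{ng}{16}\Big(\frac{3h}4-S\Big).\tag{21}$$
Use (20) if $\mathbb ES\ge h/2$, and (21) otherwise. In either case $\mathbb E\,\mathcal E_1\ge nhb^2/(96g)$.

Finally, $b\asymp1/\varepsilon$ and $g\asymp(1+\varepsilon\lambda^2m)/\varepsilon$, so $h\asymp\min\{k,\varepsilon m\}$. Hence
$$\mathbb E\,\mathcal E_1\ge c\,\frac{n\min\{k,\varepsilon m\}}{\varepsilon(1+\varepsilon\lambda^2m)}.$$
If $k\le\varepsilon m$, this is at least $c\mathcal R$. Otherwise $\varepsilon\lambda^2m\le1$, and it is at least $c\,nm/2\ge c\mathcal R/2$. ∎
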